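# Tight Inapproximability of Scale-Invariant Low-Rank Recovery under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ratio of the tensor nuclear norm to the Frobenius norm (TNF) is a scale-invariant surrogate of the tubal rank. It is at most $1$ on tensors of tubal rank one and at most $\sqrt n$ on all tensors, where $n$ is the smaller dimension of a frontal slice. We study its minimization under general linear measurements, with the promise that a solution of tubal rank one exists. Assuming the exponential time hypothesis (ETH), we prove that no polynomial-time algorithm can always find a feasible $n\times n\times n_3$ tensor with TNF at most $\sqrt n/4$. Likewise, none can always find a feasible $n\times n_2$ matrix with ratio at most $n^{1/2-\varepsilon}$, for any fixed $\varepsilon\in(0,1/2)$. In both results the long dimension, $n_3$ or $n_2$, is allowed to be as large as $n^{(\log\log n)^{O(1)}}$. For square matrices, we prove that distinguishing rank one from an arbitrarily large constant ratio is NP-hard. Corresponding lower bounds follow for verifying the null space property. The proofs rest on dimension-explicit inequalities for the singular values of symmetric arrays that satisfy linear constraints.

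**Key words.** tensor tubal rank, scale-invariant regularization, hardness of approximation, null space property

**MSC codes.** 68Q17, 15A69, 90C26

## 1. Introduction

Low-rank recovery asks for a matrix or tensor of small rank that agrees with given linear measurements. Since rank minimization is intractable, one usually minimizes a surrogate. In the framework of the tensor singular value decomposition (t-SVD) [11], the standard convex choice is the tensor nuclear norm [12]. Building on the $\ell_1/\ell_2$ model for sparse signals [14], Zheng, Lou, Tian, and Wang [18] proposed the model

$$
\min_{\mathcal X}\ \|\mathcal X\|_{\rm TNF}:=\frac{\|\mathcal X\|_*}{\|\mathcal X\|_F}\quad\text{s.t.}\quad \mathcal F(\mathcal X)=\mathcal T, \tag{1.1}
$$

where $\mathcal F$ is linear. They proved local optimality of low-rank tensors under a null space property (NSP). For tensor completion, they also proved that an alternating direction method converges to a stationary point under boundedness assumptions. They observed that TNF never exceeds $\sqrt n$ and that NSP conditions are hard to verify.

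This leaves open whether (1.1) is computationally easier than the problem it relaxes. A tensor can have full rank and still have TNF close to $1$, so the hardness of rank minimization does not decide the matter. Suppose that a solution of tubal rank one exists. How far below $\sqrt n$ can an efficient algorithm be guaranteed to get?

Several lower bounds are related. For vectors, Tao, Zhang, and Zhao [16] showed that exact $\ell_1/\ell_2$ minimization is strongly NP-hard, and Bhattiprolu [2] proved NP-hardness of approximating this ratio over a subspace. These results transfer to diagonal matrices, but not with a rank-one promise, since diagonal solutions of rank one are easy to find. Bhattiprolu, Guruswami, Lee, and Ren [3] treated exact sparsity. Guruswami, Ren, and Tang [7] proved rank-one versus large-rank gaps over finite fields. Gaps in sparsity or rank give no lower bound on a ratio of norms. Tillmann and Pfetsch [17] proved that computing the null space constant is NP-hard.

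The closest results come from quantum information. Building on Aaronson et al. [1], Harrow and Montanaro [8] showed that, under ETH, one cannot efficiently distinguish a matrix subspace that contains a rank-one matrix from one that is far from all such matrices. Their gaps are much smaller than the dimensions of the matrices. Combined with our Lemma 4.6, their result leads to a version of our tensor theorem with tubes of quasi-polynomial length. It does not give our matrix theorem, which requires a gap almost as large as the number of rows permits.

Our main contributions are as follows.

- For $n\times n\times n_3$ tensors with slightly superpolynomial $n_3$, we show under ETH that tubal rank one cannot be efficiently distinguished from TNF above $\sqrt n/2$. This threshold is optimal up to the factor $2$.
- For $n\times n_2$ matrices with slightly superpolynomial $n_2$, we show under ETH that the best approximation exponent in terms of $n$ is $1/2$. Every feasible point attains this exponent.
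- For square matrices, we prove NP-hardness of every constant gap under the rank-one promise.

Section 2 fixes notation and the complexity hypotheses. Section 3 states the main results. Section 4 describes the reduction and the inequalities behind it, and section 5 concludes. The proofs are in Appendices A and B.

## 2. Notations and preliminaries

For a matrix, $\|\cdot\|_2$ and $\|\cdot\|_*$ denote the spectral and nuclear norms. The Frobenius norm of any array is $\|\cdot\|_F$. We write $[N]=\{1,\dots,N\}$.

For $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$, put $n=\min\{n_1,n_2\}$. The Fourier slices of $\mathcal X$ are the matrices $\bar X(\omega)=\sum_l\mathcal X_{::l}\,\omega^{l-1}$, where $\omega^{n_3}=1$. The average over these $\omega$ is denoted by $\mathbb E_\omega$.

**Definition 2.1** (tubal rank and tensor norms [11, 12]). The tubal rank of $\mathcal X$ is $\operatorname{rank}_t(\mathcal X)=\max_\omega\operatorname{rank}\bar X(\omega)$. For $p\ge1$, let

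$$
\|\mathcal X\|_{(p)}=\Big(\mathbb E_\omega\sum_j\sigma_j(\bar X(\omega))^p\Big)^{1/p}.
$$

Then $\|\mathcal X\|_*=\|\mathcal X\|_{(1)}$ and $\|\mathcal X\|_F=\|\mathcal X\|_{(2)}$.

By the Cauchy–Schwarz inequality,

$$
\|\mathcal X\|_{\rm TNF}\le\sqrt{\operatorname{rank}_t(\mathcal X)}\le\sqrt n. \tag{2.1}
$$

Matrices are the case $n_3=1$, in which TNF is also at least $1$.

Our reduction uses arrays $X\in(\mathbb C^N)^{\otimes m}$ of order $m$. The flattening $X_{[s]}$ is the matrix whose rows are labeled by the first $s$ indices and whose columns are labeled by the others. We write $X(v_1,\dots,v_j)$ for the contraction of the first $j$ indices with the given vectors, without conjugation, and $X(v^j)$ when all these vectors equal $v$. For a matrix $T$, the array $T_lX$ is obtained by applying $T$ to the $l$th index. Finally, $\rho(X)=X_{[1]}X_{[1]}^*$ is positive semidefinite and has trace $\|X\|_F^2$.

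A 3CNF formula is *$\eta$-unsatisfiable* if every assignment violates at least a fraction $\eta$ of its clauses. The problem $\mathrm{3SAT}_\eta$ is to distinguish such formulas from satisfiable ones. All algorithms in this paper are deterministic.

**Definition 2.2** (ETH [9] and Gap-ETH [6, 13]). ETH asserts that, for some $c>0$, 3SAT with $\nu$ variables cannot be decided in time $O(2^{c\nu})$. Gap-ETH asserts that, for some $c,\eta>0$, $\mathrm{3SAT}_\eta$ with $\ell$ clauses cannot be decided in time $O(2^{c\ell})$.

We use the following consequence of the sparsification lemma and the PCP theorem with quasilinear size.

**Theorem 2.3** ([5, 9]). *There are constants $\eta,a_0>0$ such that $\mathrm{3SAT}_\eta$ is NP-hard and, under ETH, cannot be decided in time $2^{O(\ell/\log^{a_0}\ell)}$ on formulas with $\ell$ clauses.*

## 3. Inapproximability of the TNF model

We first state the results for subspaces and then return to (1.1).

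**Definition 3.1.** An instance of $\mathrm{Gap}(K)$ is a subspace $\mathbb L\subseteq\mathbb R^{n_1\times n_2\times n_3}$ given by rational linear equations. Its size $S\ge n_1n_2n_3$ is the bit length of this description. The task is to distinguish the following cases.

- YES: $\mathbb L$ contains a tensor of tubal rank one with $\mathcal X_{111}=1$.
- NO: every nonzero $\mathcal X\in\mathbb L$ satisfies $\|\mathcal X\|_{\rm TNF}>K$.

**Theorem 3.2** (tensors). *Consider $\mathrm{Gap}(\sqrt n/2)$ for $n\times n\times n_3$ tensors.*

(i) *Under ETH, there is a constant $C$ such that it has no polynomial-time algorithm on instances with $n_3\le n^{(\log\log n)^C}$.*

(ii) *Under Gap-ETH, for every $a$ there is a constant $A$ such that it has no algorithm with running time $O(S^a)$ on instances with $n_3\le n^A$.*

**Theorem 3.3** (matrices). *Fix $\varepsilon\in(0,1/2)$ and consider $n\times n_2$ matrices with $n\le n_2$.*

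(i) *Under ETH, there is a constant $C$ such that $\mathrm{Gap}(n^{1/2-\varepsilon})$ has no polynomial-time algorithm on instances with $n_2\le n^{(\log\log n)^C}$.*

(ii) *Under Gap-ETH, for every $a$ there is a constant $A$ such that $\mathrm{Gap}(n^{1/2-\varepsilon})$ has no algorithm with running time $O(S^a)$ on instances with $n_2\le n^A$.*

(iii) *Under Gap-ETH, if $n_2$ is unrestricted and $K(n)=o(\sqrt n)$, then $\mathrm{Gap}(K(n))$ has no polynomial-time algorithm.*

**Theorem 3.4** (square matrices). *For every constant $K\ge1$, $\mathrm{Gap}(K)$ is NP-hard for $n\times n$ matrices.*

By (2.1), these gaps apply simultaneously to every surrogate that lies between $\|\cdot\|_{\rm TNF}^2$ and the tubal rank. For (1.1) they give the following statement, whose tensor part even allows a large violation of the constraints.

**Corollary 3.5** (recovery). *Assume ETH. Consider instances of (1.1) that have a feasible point of tubal rank one, with dimensions as in part (i) of Theorem 3.2 or 3.3 for a suitable $C$. No polynomial-time algorithm always returns*

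(i) *in the tensor case, a tensor $\mathcal Z\neq0$ with $\|\mathcal Z\|_{\rm TNF}\le\sqrt n/4$ whose Frobenius distance from the feasible set is at most $\|\mathcal Z\|_F/2$;*

(ii) *in the matrix case, a feasible matrix with ratio at most $n^{1/2-\varepsilon}$.*

Following [18], we say that $\mathcal F$ has the NSP of order $r$ with constant $\tau$ if $\|\mathcal W_r\|_*\le\tau\|\mathcal W-\mathcal W_r\|_*$ for all $\mathcal W$ in its null space. Here $\mathcal W_r$ retains the $r$ largest singular values of each Fourier slice.

**Corollary 3.6** (verification). *Assume ETH, and take dimensions as in Theorem 3.2(i). No polynomial-time algorithm distinguishes operators that have the NSP of order $\lfloor n/36\rfloor$ with constant $1/2$ from operators that fail the NSP of order $1$ for every constant.*

**Remark 3.7.** These are worst-case results for general linear measurements. They do not cover entry sampling, whose null space contains a tensor of tubal rank one as soon as one entry is missing. Their optimality is in terms of $n$, the largest possible rank. We do not prove a gap that is a fixed power of the input size $S$.

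## 4. A reduction through symmetric arrays

We encode a satisfying assignment by a sign vector $x$ and impose linear equations that hold for $x^{\otimes m}$. The main task is to show that, for an $\eta$-unsatisfiable formula, every solution of these equations has many significant singular values. The solutions need not have any positivity property.

### 4.1. Construction

Take a formula with $\ell$ clauses of three literals each, and set $N=6\ell$. Introduce a real unknown $u_i$ for each variable, two unknowns $p_c,p_c'$ for each clause $c$, and one more unknown $u_0$. Represent a literal by $u_i$ or $-u_i$. For a clause with literals $l_1,l_2,l_3$, impose

$$
l_1+l_2+l_3=u_0+p_c+p_c'. \tag{4.1}
$$

For each solution of these equations, list the six numbers $(l_1,l_2,l_3,u_0,p_c,p_c')$ for all clauses. The resulting vectors form a subspace $V\subseteq\mathbb R^N$. Define

$$
E=\{Z\in\mathbb C^{N\times N}:\ Z=Z^T,\ \operatorname{range}Z\subseteq V+\mathrm iV,\ Z_{11}=\dots=Z_{NN}\}.
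$$

For $m\ge2$, let $E_m$ be the space of symmetric arrays of order $m$ such that fixing all but two indices always gives a matrix in $E$. Put $E_0=\mathbb C$ and $E_1=\mathbb C^N$. Contracting $j$ indices of an element of $E_m$ gives an element of $E_{m-j}$.

If the formula is satisfiable, then $V$ contains a vector $x\in\{\pm1\}^N$. Indeed, take $u_0=1$ and encode truth by $+1$. The left side of (4.1) then lies in $\{-1,1,3\}$, so suitable signs $p_c,p_c'$ exist. Consequently $x^{\otimes m}\in E_m$.

### 4.2. Soundness analysis

Throughout this subsection the formula is $\eta$-unsatisfiable. Set

$$
\kappa=\frac{\eta}{36},\qquad \delta_m=\Big(\frac{\kappa^2m}{1000N}\Big)^2 .
$$

The first lemma converts the distance between $V$ and the sign vectors into a small gap for $E$. Hard problems about the distance between a subspace and the sign vectors also appear in [2, 4].

**Lemma 4.1.** *Every $Z\in E$ satisfies $\|Z\|_2\le(1-\kappa)\|Z\|_*$. Hence, for all unit vectors $v,w\in\mathbb C^N$, there is a symmetric matrix $R$ with $\|R\|_2\le1-\kappa$ such that*

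$$
v^TZw=\sum_{i,j}R_{ij}Z_{ij}\qquad\text{for all }Z\in E. \tag{4.2}
$$

The exponent $h^2/N$ in the next lemma reflects the birthday phenomenon exploited in [1, 13].

**Lemma 4.2.** *Let $h$ be even with $2\le h\le N$. For $X\in E_h$ and every unit vector $v$,*

$$
|X(v^h)|^2\le(h+1)\exp\Big(-\frac{\kappa^2h^2}{8N}\Big)\|X\|_F^2 .
$$

**Lemma 4.3** (spreading). *Let $2\le m\le N$, let $X\in E_m$, and let $P$ be an orthogonal projection of rank at most $\delta_mm$. Then $\|(I-P)_1X\|_F^2\ge\delta_m\|X\|_F^2$.*

The central step shows that each row index contributes a further multiplicative gain. Using symmetry to amplify a gap is an idea of [8], and symmetric extensions of linear constraints also underlie the hierarchy in [10]. Part (a) provides the large gain per index that is needed for the optimal exponent.

**Lemma 4.4** (gain per index). *Let $1\le s<m$.*

(a) *Suppose that $m\le N$ and $1\le r\le\min\{m-s,\delta_mm\}$. If $\|Y_{[s-1]}\|_*^2\ge K\|Y\|_F^2$ on $E_{m-r-1}$, then*

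$$
\|X_{[s]}\|_*^2\ge\tfrac12\delta_m^2(r+1)K\,\|X\|_F^2\quad\text{on }E_m.
$$

(b) *If $\|Y_{[s-1]}\|_*^2\ge K\|Y\|_F^2$ on $E_{m-2}$, then $\|X_{[s]}\|_*^2\ge(1+\kappa^2/8)K\|X\|_F^2$ on $E_m$.*

(c) *Suppose that $m\le N$ and $\delta_mm\ge1$. If $\|Y_{[s-1]}\|_2\le\mu\|Y\|_F$ on $E_{m-2}$, then $\|X_{[s]}\|_2\le(1-\delta_m^2/64)\mu\|X\|_F$ on $E_m$.*

### 4.3. Complexity

The flattenings contain many repeated rows and columns, which we now merge. A symmetric array $X$ of order $m$ is determined by numbers $x_\gamma$, where the multi-index $\gamma$, with $|\gamma|=m$, counts the occurrences of each index value. Let $w_\alpha=|\alpha|!/\alpha!$. For $1\le s\le m/2$, define

$$
M(X)_{\alpha\beta}=\lceil\sqrt{w_\alpha}\,\rceil\,\lceil\sqrt{w_\beta}\,\rceil\,x_{\alpha+\beta},\qquad|\alpha|=s,\quad|\beta|=m-s .
$$

This matrix has $p=\binom{N+s-1}{s}$ rows and $p'=\binom{N+m-s-1}{m-s}\ge p$ columns. Without the ceilings it would have the same nonzero singular values as $X_{[s]}$. The ceilings multiply it on each side by a diagonal matrix with entries in $[1,2]$. Therefore

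$$
\|X_{[s]}\|\le\|M(X)\|\le4\|X_{[s]}\| \tag{4.3}
$$

in each of the spectral, Frobenius, and nuclear norms.

Let $\mathbb M_{s,m}=\{M(X):X\in E_m\text{ real}\}$. For a satisfiable formula it contains $M(x^{\otimes m})$, which has rank one and no zero entry. Membership in $E_m$ is expressed by the conditions

$$
x_{\gamma+2e_i}=x_{\gamma+2e_j}\quad(|\gamma|=m-2),\qquad (x_{\gamma+e_i})_{i\in[N]}\in V\quad(|\gamma|=m-1).
$$

Now take an integer $k\ge2$ with $N\ge k^6$, and set $m=\lfloor N/k\rfloor$. Then

$$
\binom{N+m}{m}\le D:=(4ek)^{N/k},\qquad N\le D. \tag{4.4}
$$

Thus $p,p'\le D$, and Gaussian elimination produces equations for $\mathbb M_{s,m}$ in time $D^{O(1)}$.

**Proposition 4.5.** *There is $k_0=k_0(\eta)$ with the following property. Let $k\ge k_0$, $N\ge k^6$, and $m=\lfloor N/k\rfloor$, and let the formula be $\eta$-unsatisfiable. Then every $M\in\mathbb M_{s,m}$ satisfies*

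(i) *$\|M\|_*^2\ge k^{-8s}p\,\|M\|_F^2$ if $1\le s\le N/k^4$;*

(ii) *$\|M\|_2^2\le2^{-N/k^6}\|M\|_F^2$ if $s=\lfloor m/4\rfloor$.*

To pass to square frontal slices, we store many small compressions of $M$ along the tubes. The construction uses the classical fourth-moment property of integer sets with distinct pairwise sums [15].

**Lemma 4.6** (tube embedding). *Let $n\ge2$, $p\le p'$, and $n_3=16(np')^6$. There is a linear map $\Phi:\mathbb R^{p\times p'}\to\mathbb R^{n\times n\times n_3}$ with integer coefficients, computable in time polynomial in $n_3$, such that $\operatorname{rank}_t\Phi(M)\le\operatorname{rank}M$ and $\Phi(M)_{111}=M_{11}$. If $M\ne0$ and $\|M\|_2^2\le\|M\|_F^2/n$, then $\mathcal X=\Phi(M)$ is nonzero and*

$$
\|\mathcal Z\|_{\rm TNF}>\frac{\sqrt n}{2}\cdot\frac{\langle\mathcal X,\mathcal Z\rangle^2}{\|\mathcal X\|_F^2\|\mathcal Z\|_F^2}\qquad\text{for all }\mathcal Z\ne0. \tag{4.5}
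$$

## 5. Conclusions

We showed that replacing the rank by the nuclear-over-Frobenius ratio does not make general linear recovery tractable, even when a rank-one solution exists. Under ETH, and with one dimension slightly superpolynomial in $n$, the bound $\sqrt n$ cannot be efficiently improved by more than a constant factor for tensors, or by any power of $n$ for matrices. Stronger guarantees must therefore use further properties of the instance. Two questions remain open here: whether the exponent $1/2$ is also optimal for square matrices, and whether ETH can be replaced by $\mathrm P\ne\mathrm{NP}$ in the tight bounds.

## Appendix A. Proofs of soundness

Let $g\in\mathbb C^N$ have independent standard complex Gaussian entries, with $\mathbb E|g_i|^2=1$. If $\mathrm{Sym}_j$ averages over the permutations of the first $j$ indices, Wick's formula gives

$$
\mathbb E\|W(g^j)\|_F^2=j!\,\|\mathrm{Sym}_jW\|_F^2 . \tag{A.1}
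$$

For a vector $a$ and a symmetric array $b$ of order $r$, the symmetrization of $a\otimes b$ is the average over the $r+1$ positions of $a$. Taking its inner product with $a\otimes b$ shows that its squared norm is $(\|a\|_F^2\|b\|_F^2+r\,a^*\rho(b)a)/(r+1)$. We apply (A.1) and sum over any remaining indices. For arrays $A$ and $B$, with $B$ symmetric in its first $r$ indices, this gives

$$
\mathbb E\,\|A(g)\|_F^2\|B(g^r)\|_F^2=r!\,\big(\|A\|_F^2\|B\|_F^2+r\operatorname{Tr}(\rho(A)\rho(B))\big). \tag{A.2}
$$

We also use the Takagi factorization: a complex symmetric matrix can be written as $\sum_j\sigma_jv_jv_j^T$, where the $v_j$ are orthonormal and the $\sigma_j$ are its singular values.

### A.1. Proof of Lemma 4.1

Let $y\in V$. After changing its sign we may assume $u_0\ge0$. Round each unknown to the nearest sign, sending $0$ to $+1$. At least $\eta\ell$ clauses are violated by the resulting assignment. For each of them, the rounded values violate (4.1) by at least $2$, so the six squared rounding errors sum to at least $4/6$. Hence

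$$
\sum_i(|y_i|-1)^2\ge\eta N/9\qquad\text{for all }y\in V. \tag{A.3}
$$

Let $Z=\sum_j\sigma_jv_jv_j^T\in E$ with $\|Z\|_*=1$. Put $t=1-\sigma_1$ and $v=v_1$, so that $v\in V+\mathrm iV$. After multiplying $Z$ by a phase, we may assume that its common diagonal entry $z$ is nonnegative.

We have $\|Z-vv^T\|_*=2t$, and so $\sum_i|v_i^2-z|\le2t$. Since $\sum_i|v_i^2|=1$, it follows that $|1-Nz|\le2t$. Therefore $\sum_i|Nv_i^2-1|\le4tN$. Every complex number $\zeta$ satisfies

$$
(|\operatorname{Re}\zeta|-1)^2\le\min\{|\zeta-1|,|\zeta+1|\}^2\le|\zeta^2-1|.
$$

Applying (A.3) to $y=\sqrt N\operatorname{Re}v$ now gives $t\ge\eta/36=\kappa$.

The functional $Z\mapsto v^TZw$ in (4.2) thus has norm at most $1-\kappa$ on $(E,\|\cdot\|_*)$. By the Hahn–Banach theorem it is represented by a matrix $R$ with $\|R\|_2\le1-\kappa$. Finally, replace $R$ by $(R+R^T)/2$. ∎

### A.2. Proof of Lemma 4.2

Write $h=2j$, and take $R$ from (4.2) with $w=v$. Set

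$$
\theta=\frac{\kappa h}{4N}\le\frac14,\qquad Q=(1-\theta)vv^T+\theta R,\qquad\lambda=1-\theta\kappa .
$$

The singular values of $Q$ satisfy $\sigma_1\le\lambda$ and, by Weyl's inequality, $\sigma_i\le\theta$ for $i\ge2$. The matrices $Q$ and $vv^T$ define the same functional on $E$. Replacing one pair of indices at a time, we see that $X(v^h)$ equals the contraction of $X$ with $Q^{\otimes j}$. By the symmetry of $X$ and (A.1),

$$
|X(v^h)|^2\le\|X\|_F^2\,\|\mathrm{Sym}_hQ^{\otimes j}\|_F^2=\|X\|_F^2\,\frac{\mathbb E|g^TQg|^{2j}}{(2j)!}.
$$

The variable $g^TQg$ has the same law as $\sum_i\sigma_ig_i^2$. Distinct monomials in $g$ are orthogonal, so

$$
\mathbb E|g^TQg|^{2j}=j!^2\sum_{|\alpha|=j}\prod_i\binom{2\alpha_i}{\alpha_i}\sigma_i^{2\alpha_i}=4^jj!^2\,c_j,
$$

where $c_j$ is the coefficient of $z^j$ in $\prod_i(1-\sigma_i^2z)^{-1/2}$.

All these series have nonnegative coefficients, and the $l$th coefficient of the first factor is at most $\lambda^{2l}$. Hence

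$$
c_j\le\lambda^{2j}(1-\theta^2/\lambda^2)^{-N/2}\le\exp(-h\theta\kappa+2N\theta^2)=\exp\Big(-\frac{\kappa^2h^2}{8N}\Big).
$$

Here we used $\theta^2/\lambda^2\le2\theta^2\le1/8$ and $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$. The bound $4^j\le(2j+1)\binom{2j}{j}$ completes the proof. ∎

### A.3. Proof of Lemma 4.3

Write $\delta=\delta_m\le10^{-6}$ and $d=\operatorname{rank}P$, and assume $\|X\|_F=1$. The case $d=0$ is trivial, so let $1\le d\le\delta m$. Suppose that $\|(I-P)_1X\|_F^2<\delta$. Choose an even $h$ with $m/4\le h\le m/2$. We bound $\|P_1\cdots P_hX\|_F^2$ from both sides.

The commuting projections $P_l$ define a random set $J\subseteq[m]$ by

$$
\Pr(J=J_0)=\Big\|\prod_{l\in J_0}(I-P)_l\prod_{l\notin J_0}P_l\,X\Big\|_F^2 .
$$

Its law is invariant under permutations, and $\mathbb E|J|<\delta m$. Thus $|J|\le2\delta m$ with probability at least $1/2$. Conditionally on $|J|=l\le m/4$, the set $J$ avoids $[h]$ with probability $\prod_{i=0}^{l-1}\frac{m-h-i}{m-i}\ge4^{-l}$. Consequently,

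$$
\|P_1\cdots P_hX\|_F^2\ge\tfrac12\,16^{-\delta m}. \tag{A.4}
$$

On the other hand, (A.1) gives $h!\,\|P_1\cdots P_hX\|_F^2=\mathbb E\|X((P^Tg)^h)\|_F^2$. Apply Lemma 4.2 for each value of the last $m-h$ indices, and use $\mathbb E\|P^Tg\|_F^{2h}=h!\binom{d+h-1}{h}$. We obtain

$$
\|P_1\cdots P_hX\|_F^2\le\binom{d+h-1}{d-1}(h+1)\exp\Big(-\frac{\kappa^2m^2}{128N}\Big). \tag{A.5}
$$

The function $x\mapsto(em/x)^x$ increases on $[1,m]$. Hence both the binomial coefficient in (A.5) and the number $2(h+1)\le em$ are at most $(e/\delta)^{\delta m}$. Comparing (A.4) with (A.5), and using $\ln x\le(2/e)\sqrt x$, we find

$$
\frac{\kappa^2m}{128N}\le2\delta\ln\frac{4e}{\delta}\le5\sqrt\delta=\frac{\kappa^2m}{200N},
$$

which is a contradiction. ∎

### A.4. Proof of Lemma 4.4

For (a) and (b), normalize $\|X_{[s]}\|_*=1$. The singular value decomposition gives $X_{[s]}=AB^T$ with $\|A\|_F=\|B\|_F=1$, where the columns of $B$ lie in the span of the rows of $X_{[s]}$. We view $A$ and $B$ as arrays whose last index labels their columns. Then $B$ is symmetric in its first $m-s$ indices.

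Let $T$ be an orthogonal projection, and put $Y_g=(T_1X)(g^{r+1})\in E_{m-r-1}$. By symmetry, the contracted indices may be taken to be the first row index and the first $r$ column indices. Thus

$$
(Y_g)_{[s-1]}=(T_1A)(g)\,B(g^r)^T .
$$

The nuclear norm of a product is at most the product of the Frobenius norms. The hypothesis and (A.2) therefore imply

$$
K\,\mathbb E\|Y_g\|_F^2\le r!\,\big(1+r\operatorname{Tr}(T\rho(A)T\rho(B))\big). \tag{A.6}
$$

Moreover, $\langle X,\mathrm{Sym}_{r+1}T_1X\rangle=\|T_1X\|_F^2$. By (A.1) and the Cauchy–Schwarz inequality,

$$
\mathbb E\|Y_g\|_F^2\ge(r+1)!\,\frac{\|T_1X\|_F^4}{\|X\|_F^2}. \tag{A.7}
$$

(a) Let $T$ project onto the eigenvectors of $\rho(A)$ with eigenvalue at most $1/r$. The right side of (A.6) is then at most $2\,r!$. Since $\operatorname{Tr}\rho(A)=1$, the rank of $I-T$ is at most $r\le\delta_mm$. By Lemma 4.3, the right side of (A.7) is at least $(r+1)!\,\delta_m^2\|X\|_F^2$. This proves (a).

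(b) Take $r=1$ and $T=I$. Let $\lambda,\lambda'$ be the largest eigenvalues of $\rho(A),\rho(B)$, with unit eigenvectors $v,w$. By (A.6) and (A.7),

$$
2K\|X\|_F^2\le1+\min\{\lambda,\lambda'\}.
$$

Put $A'=(vv^*)_1A$ and $B'=(ww^*)_1B$. Since $\|A-A'\|_F^2=1-\lambda$ and $\|B-B'\|_F^2=1-\lambda'$, we have

$$
\|X_{[s]}-A'B'^T\|_*\le\sqrt{1-\lambda}+\sqrt{1-\lambda'}.
$$

Also $A'B'^T=vw^T\otimes X(\bar v,\bar w)_{[s-1]}$. Take $R$ from (4.2) for the vectors $\bar v,\bar w$. For any matrix $W$ with $\|W\|_2\le1$, the entrywise pairing of $W$ with $X(\bar v,\bar w)_{[s-1]}$ equals that of $R\otimes W$ with $X_{[s]}$. By duality, $\|A'B'^T\|_*\le1-\kappa$.

It follows that $\kappa\le2\sqrt{1-\min\{\lambda,\lambda'\}}$. Hence $K\|X\|_F^2\le1-\kappa^2/8$, which proves (b).

(c) Normalize $\|X\|_F=1$ and write $\delta=\delta_m$. Let $a,b$ be arrays of orders $s$ and $m-s$ with unit norm. Fixing the first row index and the first column index gives arrays $X_{ij}\in E_{m-2}$, and

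$$
a^TX_{[s]}b=\sum_{i,j}a_i^T(X_{ij})_{[s-1]}b_j .
$$

Since $X_{ij}=X_{ji}$, Wick's formula shows that this equals $\frac12\mathbb E[a(\bar g)^TX(g^2)_{[s-1]}b(\bar g)]$. Let $\lambda$ be the largest eigenvalue of $\rho(a)$. The hypothesis, the Cauchy–Schwarz inequality, (A.1), and (A.2) give

$$
|a^TX_{[s]}b|\le\mu\sqrt{(1+\lambda)/2}.
$$

This suffices if $\lambda\le1-\delta^2/16$.

Otherwise $a=P_1a+a'$, where $P$ is an orthogonal projection of rank one and $\|a'\|_F\le\delta/4$. If an array $W$ has all its slices $W_{ij}$ in $E_{m-2}$, then for every array $c$ of order $s$,

$$
|c^TW_{[s]}b|\le\mu\sum_{i,j}\|c_i\|_F\|W_{ij}\|_F\|b_j\|_F\le\mu\|c\|_F\|W\|_F .
$$

Apply this with $(c,W)=(a,(P^T)_1X)$ and with $(c,W)=(a',X)$. Lemma 4.3 gives $\|(P^T)_1X\|_F^2\le1-\delta$, so

$$
|a^TX_{[s]}b|\le\mu\big(\sqrt{1-\delta}+\delta/4\big)\le\mu(1-\delta/4)\le\mu(1-\delta^2/64). \qquad ∎
$$

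## Appendix B. Proofs of inapproximability

### B.1. Proof of Proposition 4.5

We have $m\ge N/(2k)$. Put $\delta=(\kappa^2/(4000k))^2$, so that $\delta_{m'}\ge\delta$ whenever $m'\ge m/2$. Below, $c_1,c_2>0$ depend only on $\eta$.

(i) Let $r=\lfloor\delta m/(4s)\rfloor$. Since $N/s\ge k^4$, we have $r\ge1$ for large $k$. Also $s(r+1)\le m/2$ and $r\le\delta m/2$. Hence Lemma 4.4(a) applies to each of the pairs

$$
(s-i,\ m-i(r+1)),\qquad 0\le i<s.
$$

The induction starts with $K=1$, because a flattening with no row index is a row vector. We obtain

$$
\|X_{[s]}\|_*^2\ge\Big(\frac{\delta^3m}{8s}\Big)^s\|X\|_F^2\ge\Big(\frac{c_1N}{k^7s}\Big)^s\|X\|_F^2\qquad\text{on }E_m .
$$

Now $p\le(2eN/s)^s$, and (4.3) loses a factor of at most $16$. The claim follows once $k\ge32e/c_1$.

(ii) Apply Lemma 4.4(c) to the pairs $(s-i,m-2i)$ for $0\le i<s$, starting with $\mu=1$. All these orders are at least $m/2$, and $\delta m/2\ge1$ for large $k$. By (4.3) and $s\ge N/(16k)$,

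$$
\|M\|_2^2\le16e^{-\delta^2s/32}\|M\|_F^2\le16e^{-c_2N/k^5}\|M\|_F^2 .
$$

Since $N/k^6\ge1$, the last factor is at most $2^{-N/k^6}$ for large $k$. ∎

### B.2. Proof of Lemma 4.6

Put $q=np'$. The integers $l+2ql^2$, for $0\le l<q$, are smaller than $2q^3$. The sum of two of them determines $l+l'$ and $l^2+l'^2$, and hence the pair $\{l,l'\}$. Label these integers $a_{ci}$, for $c\in[p']$ and $i\in[n]$, with $a_{11}=0$. Define $\Phi(M)$ by

$$
\sum_l\Phi(M)_{ijl}\,z^{l-1}=\sum_{c,d}M_{cd}\,z^{a_{ci}+4q^3a_{dj}} .
$$

Its Fourier slices are $Y=G^*MH$, where $G_{ci}=\omega^{-a_{ci}}$ and $H_{dj}=\omega^{4q^3a_{dj}}$. This proves the claims about the rank and the first entry.

Each term in the expansions of $\operatorname{Tr}(YY^*)$ and $\operatorname{Tr}((YY^*)^2)$ has the form $\omega^{u+4q^3v}$, up to a coefficient, with $|u|,|v|<4q^3$. Since $n_3=16q^6$, its average vanishes unless $u=v=0$. Pairwise sums are distinct, so both averages are the same as if all entries of $G$ and $H$ were independent and uniform on the unit circle.

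In that model, two distinct columns $\xi,\xi'$ of $G$ and a positive semidefinite matrix $C$ satisfy

$$
\mathbb E\,\xi^*C\xi=\operatorname{Tr}C,\qquad\mathbb E|\xi^*C\xi'|^2=\operatorname{Tr}C^2,\qquad\mathbb E(\xi^*C\xi)^2\le(\operatorname{Tr}C)^2+\operatorname{Tr}C^2 .
$$

Summing over the columns gives

$$
\begin{aligned}
\mathbb E\operatorname{Tr}((G^*CG)^2)&\le n^2\operatorname{Tr}C^2+n(\operatorname{Tr}C)^2,\\
\mathbb E(\operatorname{Tr}G^*CG)^2&\le n^2(\operatorname{Tr}C)^2+n\operatorname{Tr}C^2 .
\end{aligned} \tag{B.1}
$$

The same bounds hold for $H$.

Normalize $\|M\|_F=1$, so that $\operatorname{Tr}((M^TM)^2)\le1/n$. Let $C=MHH^*M^T$. Applying (B.1) to $H$ and $M^TM$ yields $\mathbb E\operatorname{Tr}C^2\le2n$ and $\mathbb E(\operatorname{Tr}C)^2\le n^2+1$. Applying it to $G$ and $C$ then yields

$$
\|\mathcal X\|_{(4)}^4\le3n^3+n<4n^3 .
$$

Since $\|\mathcal X\|_F^2=n^2$, we have $\|\mathcal X\|_{(4)}^2<(2/\sqrt n)\|\mathcal X\|_F^2$. Finally, two applications of Hölder's inequality give

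$$
\langle\mathcal X,\mathcal Z\rangle^2\le\|\mathcal X\|_{(4)}^2\|\mathcal Z\|_{(4/3)}^2\le\|\mathcal X\|_{(4)}^2\,\|\mathcal Z\|_*\|\mathcal Z\|_F ,
$$

which proves (4.5). ∎

### B.3. Proofs of Theorems 3.2 and 3.3

Take $\eta$ from Theorem 2.3 or from Gap-ETH, as appropriate. Let $k$ be sufficiently large, and set $m=\lfloor N/k\rfloor$. We give two reductions from $\mathrm{3SAT}_\eta$. By (4.4), each runs in time

$$
D^{O(1)}=2^{O(N\log k/k)}, \tag{B.2}
$$

with an absolute implied constant. By section 4.3 and Lemma 4.6, each maps satisfiable formulas to YES instances.

*Tensors.* Put $b=6$ and assume $N\ge k^b$. Take

$$
s=\lfloor m/4\rfloor,\qquad n=2^{\lfloor N/k^6\rfloor},\qquad\mathbb L=\Phi(\mathbb M_{s,m}).
$$

For an $\eta$-unsatisfiable formula, Proposition 4.5(ii) and (4.5) with $\mathcal Z=\mathcal X$ show that $\mathbb L$ is a NO instance of $\mathrm{Gap}(\sqrt n/2)$. Moreover, $n_3\le16D^{12}$ and $\log_2n\ge N/(2k^b)$. Hence $n_3\le n^{k^b}$ for large $k$.

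*Matrices.* Fix an integer $b>4/\varepsilon$ and assume $N\ge k^b$. Take

$$
s=\lfloor N/k^b\rfloor,\qquad\mathbb L=\mathbb M_{s,m},\qquad n=p,\qquad n_2=p'.
$$

Then $n\ge(N/s)^s\ge k^{bs}$. For an $\eta$-unsatisfiable formula, Proposition 4.5(i) shows that every nonzero element of $\mathbb L$ has ratio at least

$$
k^{-4s}\sqrt n\ge n^{1/2-4/b}>n^{1/2-\varepsilon}.
$$

Again $\log_2n\ge N/(2k^b)$, and $n_2\le D\le n^{k^b}$ for large $k$.

*Parts* (i). Choose $k=\lceil\log^{a_0+1}N\rceil$. By (B.2), a polynomial-time algorithm for the gap problem would decide $\mathrm{3SAT}_\eta$ in time $2^{o(N/\log^{a_0}N)}$. This contradicts Theorem 2.3. For large $N$ we have $\log n\ge\sqrt N$, so $k^b\le(\log\log n)^C$ for a suitable $C$.

*Parts* (ii). An algorithm with running time $O(S^a)$, where $a\ge1$, would decide $\mathrm{3SAT}_\eta$ in time $2^{O(aN\log k/k)}$. For a sufficiently large constant $k$, this contradicts Gap-ETH. We may thus take $A=k^b$.

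*Theorem 3.3*(iii). Given a polynomial-time algorithm, choose the constant $k$ as in the preceding paragraph, and use $\mathbb M_{1,m}$. Now $n=N$, and Proposition 4.5(i) gives a ratio of at least $\sqrt n/k^4$ for $\eta$-unsatisfiable formulas. This exceeds $K(n)$ for large $n$. ∎

### B.4. Proof of Theorem 3.4

Choose a constant $s$ with $(1+\kappa^2/8)^s>K^2$, and let $\mathbb L=\{X_{[s]}:X\in E_{2s}\text{ real}\}$. This is a space of $N^s\times N^s$ matrices that can be constructed in polynomial time. For a satisfiable formula, it contains a rank-one matrix with entries $\pm1$. For an $\eta$-unsatisfiable formula, $s$ applications of Lemma 4.4(b) show that every nonzero element has ratio greater than $K$. The result follows from Theorem 2.3. ∎

### B.5. Proofs of Corollaries 3.5 and 3.6

Given an instance from section B.3, consider (1.1) with the constraints $\mathcal X\in\mathbb L$ and $\mathcal X_{111}=1$. If they are inconsistent, answer NO. Otherwise, run the proposed algorithm up to its polynomial time bound. Check the feasibility or distance condition by rational linear algebra, and compute the TNF of the output to within one percent, which takes polynomial time.

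In a YES instance, the output passes the check and satisfies the promised bound. In a tensor NO instance, any output that passes the check has squared cosine at least $3/4$ with its projection onto $\mathbb L$. By (4.5), its TNF exceeds $3\sqrt n/8$. For matrices, use the instances built for $\varepsilon/2$. In a NO instance, every feasible output then has ratio above $n^{1/2-\varepsilon/2}$, which is at least $2n^{1/2-\varepsilon}$ for large $N$. In both settings the two cases are distinguished, contradicting ETH. This proves Corollary 3.5.

For Corollary 3.6, take an operator whose null space is an instance $\mathbb L$ of $\mathrm{Gap}(\sqrt n/2)$. In a YES instance, the element of tubal rank one violates the NSP of order $1$ for every constant. In a NO instance, for $r\le n/36$ and $\mathcal W\in\mathbb L$,

$$
\|\mathcal W_r\|_*\le\sqrt r\,\|\mathcal W\|_F\le\tfrac13\|\mathcal W\|_* .
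$$

Since $\|\mathcal W\|_*=\|\mathcal W_r\|_*+\|\mathcal W-\mathcal W_r\|_*$, the NSP holds with constant $1/2$. ∎
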